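# Trading compression for computation in robust PCA

Claude

*Autonomous unpublished manuscript*

## Abstract

We study robust PCA when an $n\times d$ matrix $L^\star+S^\star$ is seen only through its product with a $d\times m$ Gaussian matrix. The component $L^\star$ has rank at most $r$ and uniformly random singular subspaces, with $n\gtrsim r$; a deterministic condition on these subspaces also suffices. The component $S^\star$ has at most $s$ nonzero entries per row and is otherwise adversarial. For each $t\le s$, we give an algorithm with running time polynomial in $n$ and $d^t$ that recovers the column space of $L^\star$ once
$$m\ \gtrsim\ r+s\log d+s\sqrt{r\log(d)/t}.$$
Recovery is stable under noise, and is arbitrarily accurate without noise.

The last term is optimal, up to a constant factor, against low-degree polynomials. Suppose that $s\le d^{1/2-\epsilon}$ for a fixed $\epsilon>0$ and that $r+s\log d\lesssim m\le d/4$. If $m$ is below a small multiple of that term, then no polynomial of degree $t\log d$ in the compressed data can even distinguish rank $r$ from rank $r-1$. Up to logarithms, $r+s$ measurements per row therefore determine the principal subspace, while the threshold for efficient recovery, as measured by low-degree polynomials, is $r+s\sqrt r$.

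## 1 Introduction

Robust PCA models a data matrix as a low-rank component $L^\star$ plus a sparse component $S^\star$ of gross errors [2, 3]. Ha and Barber [1] considered the case where each of the $n$ data points is compressed from dimension $d$ to dimension $m$ before analysis, using one random matrix $C$. Their model for the errors is very permissive. Each row of $S^\star$ has at most $s$ nonzero entries, and nothing is assumed about the columns. Thus every data point may be corrupted, and some sensors may be faulty all the time.

For $P^\star=L^\star C$, with $\operatorname{rank}(L^\star)\le r$, $\|L^\star\|_\infty\le\alpha_0$ and $m\gtrsim s\log(nd)$, they show that a convex program attains
$$\|\widehat P-P^\star\|_F^2+\|\widehat S-S^\star\|_F^2\lesssim\frac dm\Big(\sigma_{\max}^2\,r(n+m)+(\sigma_{\max}^2+\alpha_0^2)\,sn\log(nd)\Big),\tag{1}$$
where $\sigma_{\max}$ is the noise level.

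The column space of $P^\star$ equals that of $L^\star$, and is the span of the principal component scores. The bound (1) does not tell us how far the data can be compressed before this subspace is lost. Its $\alpha_0$ term persists without noise. Moreover, if $L^\star$ is a product of two standard Gaussian factors, then $\alpha_0^2\gtrsim r$ and $\sigma_r(P^\star)^2\asymp nd$. The bound then resolves all $r$ components only when $m\gtrsim rs\log(nd)$, whereas a parameter count suggests $m\approx r+s$.

We show that the answer depends on the available computing time. For Gaussian compression and uniformly random singular subspaces with $n\gtrsim r$, our results are as follows.

| Compressed dimension | Conclusion |
|---|---|
| $m\gtrsim r+s\log d$ | Recovery in time polynomial in $n$ and $d^s$ |
| $m\gtrsim r+s\log d+s\sqrt{r\log d}$ | Recovery in polynomial time |
| $m\gtrsim r+s\log d+s\sqrt{r\log(d)/t}$ | Recovery in time polynomial in $n$ and $d^t$ |
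| $r+s\log d\lesssim m\le c_\epsilon\, s\sqrt{r\log(d)/t}$, with $s\le d^{1/2-\epsilon}$ and $m\le d/4$ | Polynomials of degree $t\log d$ cannot detect the rank |

The recovery guarantees hold simultaneously for all row-sparse $S^\star$, even those chosen with knowledge of $L^\star$ and $C$. The error has the order of the noise terms in (1), and has no $\alpha_0$ term.

For example, take $r=s=d^{1/3}$ and ignore logarithms. The principal subspace is determined at $m=d^{1/3}$. It can be found in polynomial time at $m=d^{1/2}$, which is also the low-degree threshold. The bound (1) resolves it at $m=d^{2/3}$. The uncompressed instance is easy, so the gap between the first two values is caused by compression.

The lower bound is an unconditional theorem about polynomials. For general algorithms it is evidence of hardness, not a proof.

### 1.1 Related work

**Compressed decompositions.** The bound (1) builds on Agarwal et al. [4]. It needs only bounded entries of $L^\star$, while we need a condition on the singular subspaces. Mardani et al. [5] prove exact recovery for a low-rank plus compressed sparse matrix. Their Theorem 1 limits the sparsity of both rows and columns, and its first condition forces $m>rs$. Wright et al. [6] study measurements that mix all entries of the matrix, which is a different model. Recovering only a subspace when whole columns are corrupted goes back to outlier pursuit [7].

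**Computational thresholds.** Our hard instance is a compressed form of the planted sparse vector problem [8, 9]. A $\sqrt r$ loss is familiar there, through certificates based on pairwise inner products; see [10]. Ding et al. [11, 12] obtained subexponential-time tradeoffs with low-degree lower bounds for sparse PCA and for certifying restricted isometry. When $r\asymp m$, our threshold reduces to their scale $m\approx s^2$. Related gaps are known for sparse canonical correlation analysis [13, 14]. We are not aware of an earlier result giving the threshold $s\sqrt r$ for compressed robust PCA.

**Techniques.** Our algorithm uses the semidefinite relaxation of sparse PCA [15], the Fantope [16], the small-subset certificates of Koiran and Zouzias [17], and iterative hard thresholding [18, 19]. The rule for discarding coordinates draws on filtering in robust statistics [20] and on the weight accounting of Bar-Yehuda and Even [21]. Lemma 2 is a Chevet-type inequality. It gives a one-sided, uniform analogue of projection-cost preservation [22]. The lower bound uses the low-degree method [23], and its reduction to a hidden non-Gaussian direction follows Mao and Wein [9].

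## 2 Problem and method

We observe $C\in\mathbb R^{d\times m}$ and
$$Y=(L^\star+S^\star+Z_{\rm pre})\,C+Z_{\rm post}=P^\star+S^\star C+Z,\tag{2}$$
where $\operatorname{rank}(L^\star)\le r$ and $\max_i\|S^\star_{i*}\|_0\le s$. Let $\Pi$ be the projector onto the column space of $L^\star$. Let $V$ be an orthonormal basis of its row space, and let $\mathcal W\subset\mathbb R^m$ be the row space of $P^\star$. Throughout, $r,s\ge1$ and $d\ge3$.

| Notation | Meaning |
|---|---|
| $M_{I*}$, $M_{*J}$ | rows indexed by $I$, columns indexed by $J$ |
| $\lVert M\rVert$, $\lVert M\rVert_F$, $\lVert M\rVert_*$ | spectral, Frobenius and nuclear norms |
| $\lVert M\rVert_{(r)}$ | $(\sum_{i\le r}\sigma_i(M)^2)^{1/2}$ |
| $\mathbf I$, $\mathbf I_J$ | identity, projector onto the coordinates in $J$ |
| $\mathcal P_{\mathcal U}$ | orthogonal projector onto a subspace $\mathcal U$ |
| $\mathcal C_I$ | span of the rows of $C_{I*}$ |
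| $c,c',\dots$ | positive universal constants, which may change between statements |

Neither component is fully identifiable in this model. If $S^\star=0$, then moving $s$ columns of $L^\star$ into the sparse component leaves the data unchanged. We will therefore recover $P^\star$ up to right multiplication by a matrix near the identity, which preserves its column space. We will recover $S^\star$ outside a small set of columns.

### 2.1 Spread subspaces

Fix an integer $1\le k\le n$, put $h=\lceil ns/k\rceil$, and fix an integer $1\le t\le h$. In the main case $k\asymp n$, so $h\asymp s$. Define
$$m_t=r+h\log d+h\sqrt{r\log(d)/t}.$$

For $X\in\mathbb R^{d\times d}$, let $\|X\|_{[t]}$ be the minimum of $\sum_a\|u_a\|_2\|v_a\|_2$ over representations $X=\sum_au_av_a^\top$ with $t$-sparse vectors $u_a,v_a$. For $t=1$ this is the elementwise $\ell_1$ norm. Set
$$\mathcal X=\{X\succeq0:\ \operatorname{tr}X\le1,\ \|X\|_{[t]}\le5h/t\},\qquad \|M\|_{\mathcal X}=\max_{X\in\mathcal X}\|X^{1/2}M\|_F .$$

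The set $\mathcal X$ is convex and closed under $X\mapsto\mathbf I_JX\mathbf I_J$. It contains $xx^\top$ for every $4h$-sparse unit vector $x$. To see this, split $x$ into at most $5h/t$ blocks of size at most $t$ and apply Cauchy–Schwarz.

We use two small universal constants. The first, $\delta$, is fixed in the proof of Theorem 1, and $1/\delta$ is an integer. The second, $c_0$, is fixed in the proof of Theorem 2.

**Definition 1.** The matrix $L^\star$ is *spread* if

- (a) $\|\Pi x\|_2\le c_0\|x\|_2$ for every $2k$-sparse $x\in\mathbb R^n$, and
- (b) $\|V\|_{\mathcal X}\le c_0$.

This places no restriction on the singular values.

**Lemma 1.** There are universal constants $\epsilon_0,c,c'>0$ with the following properties.

1. If the column space of $L^\star$ is uniformly random and $n\ge cr$, then (a) holds with $k=\lfloor\epsilon_0n\rfloor$, with probability at least $1-2e^{-c'n}$. For this $k$, $h\le3s/\epsilon_0$.
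2. If the row space is uniformly random and $d\ge cm_t$, then (b) holds with probability at least $1-2e^{-c'd}$.
3. If $\max_j\|V_{j*}\|_2^2\le\mu r/d$, then (b) holds whenever $5\mu rh\le c_0^2d$.

### 2.2 Algorithm

The algorithm alternates between fitting a subspace and fitting a matrix that is sparse in both its rows and its columns. The subspace is constrained to stay away from compressed sparse vectors. Heavily corrupted columns can make this alternation stall. When that happens, we use the residual and the dual solution to *erase* coordinates, by projecting out the corresponding rows of $C$.

For a set $E\subset[d]$ of erased coordinates, let $\mathcal X_E$ consist of the $X\in\mathcal X$ that vanish on the rows and columns in $E$. Let $\mathcal M_E$ consist of the $n\times d$ matrices that vanish on the columns in $E$ and have at most $k$ nonzeros per column and $2h$ per row. Let
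$$\mathcal F=\{\Gamma\in\mathbb R^{m\times m}:0\preceq\Gamma\preceq\mathbf I,\ \operatorname{tr}\Gamma\le r\}.$$

**Algorithm 1.** The inputs are $Y,C,r,k,h,t$ and an accuracy $\eta>0$. Start with $w=0\in\mathbb R^d$ and $S=0$, and repeat the following steps.

1. Set $E=\{j:w_j=1\}$, $Q=\mathbf I-\mathcal P_{\mathcal C_E}$, $A=CQ$ and $R=(Y-SC)Q$. Define $g(\Gamma)=\langle\mathbf I-\Gamma,R^\top R\rangle$.

2. Solve the convex program
$$\min_{\Gamma\in\mathcal F}\ g(\Gamma)\quad\text{subject to}\quad\langle X,A\Gamma A^\top\rangle\le4\delta^2\ \text{ for all }X\in\mathcal X_E\tag{3}$$
to duality gap $\eta^2/2$. This gives a feasible $\Gamma$ and a dual matrix $X\in\mathcal X_E$ such that
$$g(\Gamma')\ge g(\Gamma)-\eta^2/2\quad\text{for all }\Gamma'\in\mathcal F\text{ with }\langle X,A\Gamma'A^\top\rangle\le4\delta^2.\tag{4}$$

3. Set $\nabla=R(\mathbf I-\Gamma)A^\top$, and let $T$ index its $h/\delta$ columns of largest norm. Compute the nonnegative numbers $\alpha,\beta,\gamma$ given by
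$$\alpha^2=\max_{S'\in\mathcal M_E}\Big\{2\langle\nabla,S'-S\rangle-\tfrac32\|S'-S\|_F^2\Big\},\qquad\beta^2=g(\Gamma)-\min_{\mathcal F}g,\qquad\gamma=\|\nabla_{*T}\|_F .$$
Let $S^+$ attain the maximum, and put $\rho=\max\{\alpha,\beta,\gamma\}$.

4. Take the first action that applies.
   - *Stop*, if $\rho\le\eta/\delta$. Return $\widehat S=S$ and a best rank-$r$ approximation $\widehat P$ of $R$.
   - *Descend*, if $\alpha\ge\delta\rho$. Replace $S$ by $S^+$.
   - *Erase*, otherwise. Put $\pi_j=X_{jj}+\mathbb 1\{j\in T\}\|\nabla_{*j}\|_2^2/\gamma^2$, with $0/0=0$. Add to $w$ the largest multiple of $\pi$ that keeps $w\in[0,1]^d$, and reset $S=0$.

The matrix $S^+$ is a nearest point of $\mathcal M_E$ to $S+\frac23\nabla$. Finding it is a maximum-weight bipartite $b$-matching problem, with the squared entries as weights.

The dual norm of $\|\cdot\|_{[t]}$ is the largest spectral norm of a $t\times t$ submatrix, so (3) is a semidefinite program of size polynomial in $m$ and $d^t$. Its domain is bounded, and $\Gamma=0$ satisfies the displayed constraints with slack $4\delta^2$. Strong duality therefore holds, and the ellipsoid method [24] solves it with polylogarithmic dependence on the accuracy. Running times below count arithmetic operations.

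## 3 Theoretical results

### 3.1 Deterministic result

Put $H=8h/\delta^2$. We need three properties of the compression.

- **(C1)** For every $|I|\le H$, $\ \|C_{I*}C_{I*}^\top-\mathbf I\|\le\delta$ and $\|C_{I*}\mathcal P_{\mathcal W}\|\le\delta$.
- **(C2)** For every $|I|\le H$, every $X\in\mathcal X_I$, and every orthogonal projector $\Gamma$ onto a subspace of $\mathcal W+\mathcal C_I$ of dimension at most $r$, $\ \|X^{1/2}C\Gamma\|_F\le\delta$.
- **(C3)** For every $\Lambda\in\mathbb R^{n\times d}$ with at most $2k$ nonzeros per column and $4h$ per row, $\ \|\Pi\Lambda C\|_F\le\delta\|\Lambda\|_F$.

None of these involves $S^\star$.

**Theorem 1.** In the model (2), suppose that $H\le d$ and that (C1)–(C3) hold. Let $\eta>0$ satisfy
$$\eta\ge\|Z\|_{(r)}\qquad\text{and}\qquad\eta^2\ge\sum_{i=1}^n\max_{|I|\le H}\|\mathcal P_{\mathcal C_I}Z_{i*}\|_2^2.\tag{5}$$
Then Algorithm 1 stops in time polynomial in $n$, $m$, $d^t$ and $\log(2+\|Y\|_F/\eta)$. There are a matrix $\Theta$ with $\|\Theta\|\le1/10$ and a set $\mathcal J$ of at most $H$ columns such that
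$$\big\|\widehat P-P^\star(\mathbf I+\Theta)\big\|_F+\big\|(\widehat S-S^\star)_{*\mathcal J^c}\big\|_F\le c\,\eta.\tag{6}$$

Let $\widehat\Pi$ project onto the column space of $\widehat P$. Since $\mathbf I+\Theta$ has singular values in $[0.9,1.1]$, the bound (6) implies
$$\|(\mathbf I-\widehat\Pi)P^\star\|_F\le2c\eta,\qquad\|(\mathbf I-\Pi)\widehat P\|_F\le c\eta,\qquad|\sigma_i(\widehat P)-\sigma_i(P^\star)|\le\tfrac1{10}\sigma_i(P^\star)+c\eta.\tag{7}$$
In particular, if $\sigma_r(P^\star)>2c\eta$, then $\|\widehat\Pi-\Pi\|_F\le3c\eta/\sigma_r(P^\star)$. When $Z=0$, every $\eta>0$ is allowed, and the running time depends on $\eta$ only through its logarithm.

### 3.2 Results for Gaussian compression

From now on $C$ has i.i.d. $N(0,1/m)$ entries and is independent of $L^\star$. The matrices $Z_{\rm pre}$ and $Z_{\rm post}$ are independent of these and of each other, with i.i.d. $N(0,\sigma_{\rm pre}^2)$ and $N(0,\sigma_{\rm post}^2)$ entries. Put
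$$\sigma^2=\frac dm\sigma_{\rm pre}^2+\sigma_{\rm post}^2 .$$

**Theorem 2.** Suppose that $L^\star$ is spread and that $c\,m_t\le m\le d$. Run Algorithm 1 with any $\eta>0$ satisfying
$$\eta^2\ge c\,\sigma^2\big(r(n+m)+nh\log d\big).$$
With probability at least $1-c'e^{-c''m}$, the conclusions of Theorem 1 hold simultaneously for all $S^\star$ with at most $s$ nonzeros per row.

In particular, suppose that the singular subspaces of $L^\star$ are uniformly random, $n\ge cr$, and $1\le t\le s$. Then the result applies with $h\asymp s$ whenever
$$c\Big(r+s\log d+s\sqrt{r\log(d)/t}\Big)\le m\le d,$$
with an additional failure probability of $c'e^{-c''n}$.

**Remark 1.** The choice $t=1$ gives polynomial time. For $t=s$ the third term is at most $r+s\log d$, so $m\gtrsim r+s\log d$ suffices. For $s\le\sqrt d$, this is the order used by an oracle that is told $\mathcal W$, projects it out, and applies compressed sensing to each row.

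### 3.3 A lower bound for low-degree polynomials

Let $u_1,\dots,u_r\in\mathbb R^n$ and $v_1,\dots,v_r\in\mathbb R^d$ be standard Gaussian vectors. Let $b\in\mathbb R^d$ be any random unit vector whose support is a uniformly random $s$-set and which satisfies $\|b\|_\infty\le2/\sqrt s$. All of these are independent of each other, of $C$, and of the noise. Consider two distributions for the model (2):
$$\mathbb P_0:\quad L^\star=\sum_{a=1}^ru_av_a^\top,\quad S^\star=0;\qquad\qquad\mathbb P_1:\quad L^\star=\sum_{a=1}^{r-1}u_av_a^\top,\quad S^\star=\sqrt d\,u_rb^\top .$$
Under $\mathbb P_1$, one apparent principal component is produced by a common fault in $s$ sensors.

**Theorem 3.** Let $r\ge2$, $d\ge s^2$ and $1\le p\le m\le d/4$. Suppose that, for a sufficiently small universal constant $c$,
$$m\le c\,s\sqrt{r/p}\;\log(d/s^2).\tag{8}$$
Let $f(Y,C)$ be a polynomial of degree at most $p$ in $Y$, whose coefficients are arbitrary measurable functions of $C$. Assume that $f$ has finite variance under both distributions. Then, for every $n$ and all noise levels including zero,
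$$(\mathbb E_1f-\mathbb E_0f)^2\le\frac{3s}{\sqrt d}\,\operatorname{Var}_0(f).$$

Thus neither more data points nor unlimited preprocessing of $C$ helps such a test.

### 3.4 The tradeoff

The two bounds match, including their logarithmic factors.

**Corollary 1.** There are universal constants $c,c'>0$ such that the following holds. Fix $\epsilon\in(0,1/2)$, and assume
$$r\ge2,\quad n\ge cr,\quad s\le d^{1/2-\epsilon},\quad c(r+s\log d)\le m\le d/4,\quad\sigma^2\big(r(n+m)+ns\log d\big)\le c'nd.$$
For every integer $1\le t\le s$:

1. If $m\ge c\,s\sqrt{r\log(d)/t}$, then $\mathbb P_0$ and $\mathbb P_1$ can be distinguished in time polynomial in $n$ and $d^t$, with error probability at most $c\,e^{-c'\min\{n,m\}}$.
2. If $m\le c'\epsilon\,s\sqrt{r\log(d)/t}$, then every $f$ as in Theorem 3 of degree at most $t\log d$ satisfies $(\mathbb E_1f-\mathbb E_0f)^2\le3d^{-\epsilon}\operatorname{Var}_0(f)$.

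Degree $t\log d$ is the usual proxy for running time $d^{O(t)}$ [23]. The polynomial-time threshold $s\sqrt{r\log d}$ is much larger than $r+s\log d$ whenever $\log d\ll r\ll s^2\log d$.

**Remark 2.** For large $d$, every noiseless instance in Corollary 1 is solvable in polynomial time before compression. An analyst holding the full data can compress it to dimension $\lfloor d/4\rfloor$ and apply part 1 with $t=1$.

**Remark 3.** Knowing the rank does not avoid this testing problem. Without noise, projecting the column space of $L^\star$ out of $Y$ under $\mathbb P_1$ leaves rows proportional to $C^\top b$. Basis pursuit then finds $b$ up to scale. Under $\mathbb P_0$, (C1) shows that the row space of $Y$ contains no nonzero compressed $s$-sparse vector. In the range of Corollary 1, an exact recovery algorithm for $\mathbb P_1$ thus yields a test.

## 4 Discussion

For random singular subspaces, row sparsity alone suffices to recover the principal subspace from Gaussian compression, with an error governed only by the noise. Compression then has two costs. It multiplies the variance of the noise in the original data by $d/m$, as in [1]. Below $m\approx s\sqrt{r\log d}$, and in the range of Corollary 1, it also raises the required polynomial degree to order $s^2r\log^2(d)/m^2$. Our algorithm runs in time exponential in this same quantity.

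These results have three limitations.

- Low-degree bounds do not rule out all algorithms. Exceptions are known for noiseless discrete signals [25] and for some subspace recovery problems [26]. Theorem 3 allows both noise and continuously distributed outliers, but a reduction from planted clique would be stronger evidence.
- We match the two bounds only for $s\le d^{1/2-\epsilon}$.
- The constants are not optimized, and we make no claim about practical running times.

## A Proofs of theorems

### A.1 Proof of Theorem 1

In this proof, $O(\cdot)$ hides absolute constants that do not depend on $\delta$. We take $\delta$ small enough for the finitely many inequalities below.

**Decomposing the residual.** Call a column of $S^\star$ *heavy* if it has more than $k$ nonzeros. The set $J_0$ of heavy columns satisfies $|J_0|\le h$. We will show by induction that $|E|\le H/2$. Fix an iteration at which this holds, and put $J=J_0\setminus E$. Define
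$$\Lambda=(S^\star-S)\mathbf I_{(J\cup E)^c},\qquad B=(S^\star-S)\mathbf I_J,\qquad N=(\mathbf I-\Pi)B,\qquad\widetilde P=P^\star Q+\Pi BA .$$
Since $A_{E*}=0$,
$$R=\widetilde P+(\Lambda+N)A+ZQ.\tag{9}$$

The matrix $\Lambda$ has at most $2k$ nonzeros per column and $s+2h\le3h$ per row. The matrix $N$ is supported on the columns in $J$. Hence $\Lambda$ and $N$ have disjoint supports, and each row of $\Lambda+N$ has at most $4h$ nonzeros, all outside $E$.

Since $\widetilde P=\Pi\widetilde P$, its rank is at most $r$. Its row space lies in $\mathcal W+\mathcal C_{J\cup E}$ and in the range of $Q$. Let $\widetilde\Gamma\in\mathcal F$ be the projector onto this row space. We measure the error by
$$\varepsilon_1=\|\Lambda\|_F,\qquad\varepsilon_2=\|N\|_F,\qquad\varepsilon_3=\|\widetilde P(\mathbf I-\Gamma)^{1/2}\|_F,\qquad\varepsilon=\varepsilon_1+\varepsilon_2+\varepsilon_3 .$$

**Three estimates.** First, let $I\cap E=\emptyset$ and $|I|\le4h$. The matrix $A_{I*}A_{I*}^\top$ is a Schur complement of $C_{(I\cup E)*}C_{(I\cup E)*}^\top$. By (C1), its eigenvalues lie in $[1-\delta,1+\delta]$. Feasibility of $\Gamma$ in (3) then gives
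$$\|A_{I*}\Gamma A_{I*}^\top\|\le4\delta^2,\qquad\|A_{I*}(\mathbf I-\Gamma)A_{I*}^\top-\mathbf I\|\le2\delta.\tag{10}$$

Second, let $M$ have at most $H/2$ nonzeros per row. Each row of $MA$ lies in some $\mathcal C_I$ with $|I|\le H$, so (5) gives $|\langle ZQ,MA\rangle|\le\eta\|MA\|_F$. Also $\|ZQ\Gamma^{1/2}\|_F\le\|Z\|_{(r)}\le\eta$. Together with (C1), this yields
$$\|MA\|_F^2\le(1+\delta)\|M\|_F^2,\qquad|\langle ZQ(\mathbf I-\Gamma),MA\rangle|\le3\eta\|M\|_F.\tag{11}$$

Third, using $\widetilde P=\Pi\widetilde P$, (C3) and $\Pi N=0$,
$$|\langle\widetilde P(\mathbf I-\Gamma),\Lambda A\rangle|\le\delta\varepsilon_1\varepsilon_3,\qquad\langle\widetilde P(\mathbf I-\Gamma),NA\rangle=0.\tag{12}$$

**The quantity $\rho$ tracks the error.** We have $\langle\nabla,M\rangle=\langle R(\mathbf I-\Gamma),MA\rangle$. By (9) and (11), this is at most $(2\varepsilon+3\eta)\|M\|_F$ for every $M$ with at most $H/2$ nonzeros per row. Therefore
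$$\alpha,\gamma\le2\varepsilon+3\eta.\tag{13}$$

Put $\zeta=2\delta\varepsilon+3\eta$. Applying (10) row by row, together with (11) and (12), gives
$$\langle\nabla,\Lambda\rangle\ge\varepsilon_1(\varepsilon_1-\zeta),\qquad\langle\nabla,N\rangle\ge\varepsilon_2(\varepsilon_2-\zeta).$$
The matrix $S+\Lambda$ agrees with $S$ on $J$, vanishes on $E$, and agrees with $S^\star$ elsewhere. It has at most $k$ nonzeros per column and $|J|+s\le2h$ per row, so it belongs to $\mathcal M_E$. Using it in the definition of $\alpha$ gives $\alpha^2\ge\frac12\varepsilon_1(\varepsilon_1-4\zeta)$. We conclude that
$$\varepsilon_1\le\sqrt2\,\alpha+4\zeta,\qquad\varepsilon_2-\zeta\le\|\nabla_{*J}\|_F\le\gamma.\tag{14}$$

Next let $F=R-\widetilde P$, so that $\|F\|_{(r)}\le\phi:=2(\varepsilon_1+\varepsilon_2)+\eta$. For $\Gamma'\in\mathcal F$, write $a=\|\widetilde P(\mathbf I-\Gamma')^{1/2}\|_F$. Then
$$g(\Gamma')-\|F\|_F^2=a^2+2\langle\widetilde P(\mathbf I-\Gamma'),F\rangle-\langle\Gamma',F^\top F\rangle.$$
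Since $\widetilde P(\mathbf I-\Gamma')$ has rank at most $r$, the right side lies between $a^2-2a\phi-\phi^2$ and $a^2+2a\phi$. It is always at least $-2\phi^2$, and it is at most $0$ for $\Gamma'=\widetilde\Gamma$. Hence
$$\varepsilon_3^2-2\varepsilon_3\phi-\phi^2\ \le\ g(\Gamma)-g(\widetilde\Gamma)\ \le\ \beta^2\ \le\ \varepsilon_3^2+2\varepsilon_3\phi+2\phi^2.\tag{15}$$
In particular, $\varepsilon_3\le\beta+3\phi$ and $\beta\le\varepsilon_3+2\phi$. With (14), the first of these gives $\varepsilon\le18\rho+70\delta\varepsilon+108\eta$. With (13), the second bounds $\rho$. Thus
$$\varepsilon\le36\rho+216\eta,\qquad\rho\le4\varepsilon+3\eta.\tag{16}$$

**Descent steps.** Let $\Phi=g(\Gamma)-\|ZQ\|_F^2$. Expanding (9) and using (5) and (10)–(12),
$$\Phi=\varepsilon_1^2+\varepsilon_2^2+\varepsilon_3^2+O(\delta\varepsilon^2+\varepsilon\eta+\eta^2).$$
Thus $\Phi\ge-O(\eta^2)$ always. At a descent step, $\alpha\ge\delta\rho>\eta$, and (16) gives $\Phi\le O(\rho^2)$.

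By (11), replacing $S$ by $S^+$ while keeping $\Gamma$ fixed lowers $g(\Gamma)$ by at least $\alpha^2$. The old $\Gamma$ remains feasible, so by (4), solving (3) again loses at most $\eta^2/2$. Each descent step therefore lowers $\Phi$ by at least
$$\alpha^2/2\ \ge\ \max\{\eta^2/2,\ c\,\delta^2\Phi\}.$$
When $S=0$, we have $\Phi\le\|Y\|_F^2$. So there are at most $O(\delta^{-2}\log(2+\|Y\|_F/\eta))$ consecutive descent steps.

Also, $\alpha^2\ge0$ and (11) imply $\|(S^+-S)A\|_F\le2\|R\|_F$. The norm of $R$ thus at most triples in each step, which keeps the precision needed in (3) within the claimed bound.

**Erasure steps.** We claim that at every erasure step
$$\sum_{j\in J}\pi_j\ge\delta^2/2.\tag{17}$$
At such a step, $\eta<\delta\rho$ and $\alpha<\delta\rho$. By (16), $0<\rho\le5\varepsilon$. By (14), each of $\eta,\alpha,\zeta,\varepsilon_1$ is $O(\delta\varepsilon)$. There are two cases.

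*Case 1: $\varepsilon_2\ge\varepsilon/20$.* By (14), $\|\nabla_{*J}\|_F\ge\varepsilon/40\ge\gamma/200$, and $\gamma>0$. Each column of $\nabla$ outside $T$ has squared norm at most $\gamma^2/|T|$. The columns in $J\setminus T$ therefore have total squared norm at most $\delta\gamma^2$. Hence $\sum_{j\in J}\pi_j\ge200^{-2}-\delta\ge\delta^2/2$.

*Case 2: $\varepsilon_2<\varepsilon/20$.* Now $\varepsilon_3\ge0.9\varepsilon$ and $\phi\le\varepsilon/8$. By (15),
$$g(\Gamma)-g(\widetilde\Gamma)\ge\varepsilon^2/2>\eta^2/2 .$$
So $\widetilde\Gamma$ violates the constraint in (4). Since $A\widetilde\Gamma=C\widetilde\Gamma$,
$$2\delta<\|X^{1/2}C\widetilde\Gamma\|_F\le\|X^{1/2}\mathbf I_{J^c}C\widetilde\Gamma\|_F+\|X^{1/2}\mathbf I_J\|_F\,\|C_{J*}\|\le\delta+\Big(2\sum_{j\in J}X_{jj}\Big)^{1/2}.$$
The last step uses (C1), and (C2) applied to $\mathbf I_{J^c}X\mathbf I_{J^c}\in\mathcal X_{J\cup E}$. This proves (17).

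The vector $\pi$ is nonnegative, vanishes on $E$, and has total mass at most $2$. Every erasure step thus enlarges $E$, and places at least a $\delta^2/4$ fraction of the added weight on $J_0$. Consequently, after the step,
$$|E|\le\sum_jw_j\le\frac4{\delta^2}\sum_{j\in J_0}w_j\le\frac{4h}{\delta^2}=\frac H2 .$$
This completes the induction. It also shows that there are at most $H/2$ erasure steps, which proves the running time bound.

**The final estimate.** At termination, (16) gives $\varepsilon=O(\eta/\delta)$. With $\mathcal J=J_0\cup E$, the second term in (6) is exactly $\varepsilon_1$.

Optimality of $\widehat P$ gives $\|\widehat P-\widetilde P\|_F^2\le2\langle F,\widehat P-\widetilde P\rangle$. Hence $\|\widehat P-\widetilde P\|_F\le2\|F\|_{(2r)}\le3\phi$.

It remains to compare $\widetilde P$ with $P^\star$. Define
$$K=(\mathbf I-\Gamma)A_{J*}^\top\big(A_{J*}(\mathbf I-\Gamma)A_{J*}^\top\big)^{-1}A_{J*},$$
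with $K=0$ if $J$ is empty. The inverse exists by (10), and $\|\widetilde PK\|_F\le2\varepsilon_3$. Since $A_{J*}(\mathbf I-K)=0$,
$$\widetilde P-\widetilde PK=P^\star Q(\mathbf I-K)=P^\star(\mathbf I+\Theta),\qquad\text{where }\Theta=-\mathcal P_{\mathcal W}\mathcal P_{\mathcal C_E}-\mathcal P_{\mathcal W}QK .$$

By (C1), $\|\mathcal P_{\mathcal W}\mathcal P_{\mathcal C_{J\cup E}}\|\le2\delta$. This bounds the first term of $\Theta$. For the second, write
$$\mathcal P_{\mathcal W}Q(\mathbf I-\Gamma)A_{J*}^\top=\mathcal P_{\mathcal W}A_{J*}^\top-\mathcal P_{\mathcal W}Q\Gamma A_{J*}^\top .$$
The columns of $A_{J*}^\top$ lie in $\mathcal C_{J\cup E}$, and $\|\Gamma A_{J*}^\top\|\le2\delta$ by (10). So both terms have norm $O(\delta)$, and $\|\Theta\|=O(\delta)\le1/10$. Since $\delta$ is a universal constant, (6) follows. ∎

### A.2 Proof of Theorem 2

**Background.** We use two standard facts about a standard Gaussian matrix $G\in\mathbb R^{a\times b}$ [27, 28]. First, an $L$-Lipschitz function of $G$ exceeds its mean by $Lu$ with probability at most $e^{-u^2/2}$. Second, $\mathbb E\|G\|\le\sqrt a+\sqrt b$, and $\mathbb E\sigma_b(G)\ge\sqrt a-\sqrt b$ when $a\ge b$.

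The main tool for (C2) and (C3) is the following inequality. Its complexity term involves a Gaussian matrix with only $r$ columns.

**Lemma 2.** Let $\mathcal N\subset\mathbb R^{a\times d}$ be compact, and let $G\in\mathbb R^{d\times q}$ and $G_0\in\mathbb R^{d\times r}$ be standard Gaussian. Then
$$\mathbb E\sup_{M\in\mathcal N}\|MG\|_{(r)}\le4\,\mathbb E\sup_{M\in\mathcal N}\|MG_0\|_F+2(\sqrt q+\sqrt r)\sup_{M\in\mathcal N}\|M\|_F .$$

**Lemma 3.** For standard Gaussian $G_0\in\mathbb R^{d\times r}$, $\ \mathbb E\|G_0\|_{\mathcal X}^2\le c\,m_t$.

We choose $c_0$ small in terms of $\delta$, and then take $m/m_t$ large. There are at most $e^{2H\log d}$ sets $I$ with $|I|\le H$. A union bound over them therefore preserves failure probabilities of the form $c'e^{-c''m}$.

**Condition (C1).** For $|I|\le H$, let $O\in\mathbb R^{d\times q}$ be an orthonormal basis for the span of the columns of $V$ and the coordinate vectors in $I$. Here $q\le r+H$. Let $\Sigma=O^\top CC^\top O$. With the stated probability, $\|\Sigma-\mathbf I\|\le\delta/4$ for all such $I$. This gives the first half of (C1).

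Splitting $I$ into at most $2/\delta^2$ blocks of size at most $4h$ gives $\|V_{I*}\|^2\le2c_0^2/\delta^2$. A unit vector in $\mathcal W$ has the form $C^\top v$, with $v$ in the range of $V$ and $\|v\|_2\le2$. Hence
$$\|C_{I*}C^\top v\|_2\le\|v_I\|_2+\tfrac\delta4\|v\|_2\le2\sqrt2\,c_0/\delta+\delta/2\le\delta .$$

**Condition (C2).** The matrix $\widehat O=C^\top O\Sigma^{-1/2}$ is an orthonormal basis of $\mathcal W+\mathcal C_I$. So it suffices to bound $\|X^{1/2}C\widehat O\|_{(r)}$ for $X\in\mathcal X_I$. Write
$$C\widehat O=O\Sigma^{1/2}+(\mathbf I-OO^\top)C\widehat O.\tag{18}$$

For the first term, put $V'=\mathbf I_{I^c}V$. Then $V'^\top V'\succeq\frac12\mathbf I$, so $OO^\top\preceq\mathbf I_I+2V'V'^\top$. Since $X$ vanishes on $I$, we get $\langle X,OO^\top\rangle\le2\langle X,VV^\top\rangle\le2c_0^2$. Thus $\|X^{1/2}O\Sigma^{1/2}\|_F\le2c_0$.

For the second term, $\widehat O$ depends only on $O^\top C$, which is independent of $(\mathbf I-OO^\top)C$. This term therefore has the law of $(\mathbf I-OO^\top)G/\sqrt m$, with $G\in\mathbb R^{d\times q}$ standard Gaussian. By Jensen's inequality and Lemmas 2 and 3,
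$$\mathbb E\sup_{X\in\mathcal X}\|X^{1/2}(\mathbf I-OO^\top)G\|_{(r)}\le\mathbb E\sup_{X\in\mathcal X}\|X^{1/2}G\|_{(r)}\le c\sqrt{m_t}+4\sqrt{r+H}.$$
The supremum on the left is a $1$-Lipschitz function of $G$. By concentration and a union bound over $I$, the second term of (18) contributes at most $\delta/2$. This proves (C2).

**Condition (C3).** Apply Lemma 2 with $G=\sqrt m\,C$ to the matrices $M=\Pi\Lambda$, where $\Lambda$ is as in (C3) and $\|\Lambda\|_F\le1$. These have rank at most $r$. Definition 1(a), applied to each column, gives $\|M\|_F\le c_0$. Also $\Lambda^\top\Lambda\in\mathcal X$, so $\|MG_0\|_F\le\|G_0\|_{\mathcal X}$. Therefore
$$\mathbb E\sup_\Lambda\|\Pi\Lambda C\|_F\le c\sqrt{m_t/m}+4c_0\le\delta/2 .$$
The supremum is $m^{-1/2}$-Lipschitz in $G$, which proves (C3).

**The noise.** With the stated probability, $\|C\|\le3\sqrt{d/m}$. Given such a $C$, the rows of $Z$ are independent Gaussian vectors with covariance at most $9\sigma^2\mathbf I$. So, with the stated probability,
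$$\|Z\|_{(r)}^2\le r\|Z\|^2\le c\,\sigma^2r(n+m).$$

Each $\|\mathcal P_{\mathcal C_I}Z_{i*}\|_2$ has mean at most $3\sigma\sqrt H$ and is a $3\sigma$-Lipschitz function of standard Gaussian variables. By a union bound, the sum in (5) has expectation at most $c\sigma^2nH\log d$. Its square root is also $3\sigma$-Lipschitz. The sum is therefore at most $c\sigma^2(nH\log d+m)$ with the stated probability.

Thus (5) holds and Theorem 1 applies. The last assertion of Theorem 2 follows from Lemma 1. ∎

### A.3 Proof of Theorem 3

**Reduction to one hidden direction.** Let $\widetilde C=C(C^\top C)^{-1/2}$ and $U=(u_1,\dots,u_r)$. The law of $U$ is unchanged by right multiplication with an independent uniform rotation. We may therefore write
$$Y=U\,\Xi\,(C^\top C)^{1/2}+Z,\qquad\Xi\in\mathbb R^{r\times m},$$
where $(U,C,Z)$ has the same law under both hypotheses. Under $\mathbb P_0$, the matrix $\Xi$ is standard Gaussian and independent of $(U,C,Z)$. Under $\mathbb P_1$,
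$$\Xi=\theta y^\top+(\mathbf I-\theta\theta^\top)G,\qquad y=\sqrt d\,\widetilde C^\top b .$$
Here $\theta$ is uniform on the unit sphere of $\mathbb R^r$, $G$ is standard Gaussian, and $\theta$, $G$, $b$ and $(U,C,Z)$ are independent.

Given $(U,C,Z)$, the function $f$ is a polynomial of degree at most $p$ in $\Xi$. Expand it as $\sum_q\langle F_q,\mathrm{He}_q(\Xi)\rangle$ with symmetric tensors $F_q$. Here
$$\mathrm{He}_q(\Xi)=\mathbb E_{G'}(\Xi+\mathrm iG')^{\otimes q}$$
is the Hermite tensor, with $G'$ standard Gaussian and matrices treated as vectors. The conditional variance under $\mathbb P_0$ is $\sum_{q\ge1}q!\|F_q\|_F^2$. By Cauchy–Schwarz and the law of total variance,
$$(\mathbb E_1f-\mathbb E_0f)^2\le\operatorname{Var}_0(f)\sum_{q=1}^p\tau_q,\qquad\tau_q=\frac1{q!}\,\mathbb E_C\big\|\mathbb E_1[\mathrm{He}_q(\Xi)\mid C]\big\|_F^2.\tag{19}$$

**Computing the coefficients.** Under $\mathbb P_1$,
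$$\Xi+\mathrm iG'=\theta\,(y+\mathrm iG'^\top\theta)^\top+(\mathbf I-\theta\theta^\top)(G+\mathrm iG').$$
Given $\theta$ and $C$, the two terms are independent. The law of the second is invariant under multiplication by $e^{\mathrm i\varphi}$, so it does not contribute to the mean of a tensor power.

Put $\xi=b+\mathrm iz/\sqrt d$, with $z\sim N(0,\mathbf I)$ independent. Let $M_q=\mathbb E\,\xi^{\otimes q}$, which is real. Given $C$, the vector $y+\mathrm iG'^\top\theta$ has the law of $\sqrt d\,\widetilde C^\top\xi$ and is independent of $\theta$. With primes on $\theta,\xi,b,z$ denoting independent copies,
$$\tau_q=\frac1{q!}\,\mathbb E\langle\theta,\theta'\rangle^q\cdot\mathbb E_C\big\|(\sqrt d\,\widetilde C^\top)^{\otimes q}M_q\big\|_F^2 .$$
The first expectation vanishes for odd $q$, and is at most $(q-1)!!/r^{q/2}$ for even $q$.

For the second, let $G_C=\sqrt m\,C$. Its singular values are independent of $\widetilde C$, and
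$$\mathbb E\,\sigma_m(G_C)^{2q}\ge(\sqrt d-\sqrt m)^{2q}\ge(d/4)^q .$$
Since $G_C^\top=(G_C^\top G_C)^{1/2}\widetilde C^\top$, it follows that
$$\mathbb E\big\|(\sqrt d\,\widetilde C^\top)^{\otimes q}M_q\big\|_F^2\le4^q\,\mathbb E\big\|(G_C^\top)^{\otimes q}M_q\big\|_F^2=4^q\,\mathbb E\big(\xi^\top G_CG_C^\top\xi'\big)^q .$$
Transposes of complex vectors are taken without conjugation.

**Lemma 4.** Fix $\xi,\xi'\in\mathbb C^d$, and let $\lambda=|\xi^\top\xi'|+|\xi^\top\xi|+|\xi'^\top\xi'|$. If $G\in\mathbb R^{d\times m}$ is standard Gaussian and $q\le m$, then $|\mathbb E(\xi^\top GG^\top\xi')^q|\le(2m\lambda)^q$.

Since $(2l-1)!!/(2l)!=1/(2^l\,l!)$, we obtain
$$\tau_{2l}\le\frac1{l!}\Big(\frac{32m^2}r\Big)^l\,\mathbb E\lambda^{2l}.\tag{20}$$

**Summing over degrees.** We have
$$\xi^\top\xi=1-\frac{\|z\|_2^2}d+\frac{2\mathrm i\langle b,z\rangle}{\sqrt d},\qquad\xi^\top\xi'=\langle b,b'\rangle-\frac{\langle z,z'\rangle}d+\mathrm i\,\frac{\langle b,z'\rangle+\langle b',z\rangle}{\sqrt d}.$$
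Let $\nu$ be the size of the intersection of the supports of $b$ and $b'$, so that $|\langle b,b'\rangle|\le4\nu/s$. By Gaussian moment bounds and Bernstein's inequality, the remaining centered terms have $L^q$ norm $O(\sqrt{q/d})$ for $q\le d$. Inserting this in (20) and using $l^l\le e^l\,l!$ gives
$$\tau_{2l}\le\frac{\mathbb E(a\nu^2)^l}{l!}+\Big(\frac{c_1m^2}{rd}\Big)^l,\qquad a=\frac{2048\,m^2}{rs^2},\tag{21}$$
where $c_1$ is universal.

Put $x=s/\sqrt d\le1$ and $u=2\sqrt{ap}$. If $c\le1/200$, then (8) gives $e^u\le1/x$. Since $l!\le p^l$ for $l\le p$,
$$\sum_{l=1}^p\frac{(a\nu^2)^l}{l!}\le\sum_{l\ge1}\Big(\frac{(\nu\sqrt{ap})^l}{l!}\Big)^2\le e^{u\nu}-1 .$$
The supports are uniformly random, so $\mathbb E\binom\nu j\le\binom sj(s/d)^j\le x^{2j}/j!$. Therefore
$$\mathbb Ee^{u\nu}=\sum_j\mathbb E\binom\nu j(e^u-1)^j\le\exp(x^2e^u)\le e^x\le1+2x .$$
The first terms in (21) thus sum to at most $2x$.

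For the second terms, (8) gives $m^2/(rd)\le4c^2x^2\log^2(1/x)\le3c^2x$. Their sum is at most $x$ when $c$ is small. Hence $\sum_q\tau_q\le3x$, and (19) completes the proof. ∎

### A.4 Proof of Corollary 1

Under either hypothesis, the singular subspaces of $L^\star$ are uniformly random. For part 1, apply Theorem 2 with $\eta$ equal to a small universal multiple of $\sqrt{nd}$, which the noise assumption permits. With the stated probability, $\|Y\|_F/\eta$ is polynomially bounded in $n$ and $d$, so the running time is as claimed.

Under $\mathbb P_0$, Gaussian singular value bounds give $\sigma_r(P^\star)\ge\sqrt{nd}/2$ with the stated probability. Under $\mathbb P_1$, $\sigma_r(P^\star)=0$. By (7), comparing $\sigma_r(\widehat P)$ with $\sqrt{nd}/4$ distinguishes the two.

For part 2, apply Theorem 3 with $p=\lfloor t\log d\rfloor\le m$. Here $\log(d/s^2)\ge2\epsilon\log d$ and $s/\sqrt d\le d^{-\epsilon}$. ∎

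## B Proofs of lemmas

### B.1 Proof of Lemma 2 (uniform bound on rank-$r$ projections)

We use two published inequalities.

- *Sudakov–Fernique* [28]: if two centered Gaussian processes satisfy $\mathbb E(X_a-X_b)^2\le\mathbb E(Y_a-Y_b)^2$ for all $a,b$, then $\mathbb E\sup X\le\mathbb E\sup Y$.
- *Araki–Yamagami* [29]: with $|N|=(N^\top N)^{1/2}$, we have $\big\||N|-|N'|\big\|_F\le\sqrt2\,\|N-N'\|_F$. The rectangular case follows from the square case by padding with zeros.

For any matrix $B$ with $a$ rows, $\|B\|_{(r)}$ is the maximum of $\|F^\top B\|_*$ over $F\in\mathbb R^{a\times r}$ with $\|F\|_F\le1$. The supremum in the lemma therefore equals
$$\sup_{N,O}\ \langle G,NO^\top\rangle .$$
Here $N=M^\top F\in\mathbb R^{d\times r}$ ranges over all choices of $M$ and $F$, and $O\in\mathbb R^{q\times r}$ ranges over matrices with $\|O\|\le1$. For two such pairs,
$$\begin{aligned}\|NO^\top-N'O'^\top\|_F&\le\|N-N'\|_F+\big\|(O-O')|N|\big\|_F\\&\le(1+\sqrt2)\|N-N'\|_F+\big\|O|N|-O'|N'|\big\|_F .\end{aligned}$$
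So the increments are dominated by those of the process $4\langle G_0,N\rangle+2\langle G_1,O|N|\rangle$, where $G_1\in\mathbb R^{q\times r}$ is an independent standard Gaussian matrix.

Finally, $\langle G_0,N\rangle\le\|MG_0\|_F$ and $\langle G_1,O|N|\rangle\le\|G_1\|\,\|N\|_*\le\|G_1\|\,\|M\|_F$. Taking expectations proves the lemma. ∎

### B.2 Proof of Lemma 3 (Gaussian width of the relaxation)

For $X\in\mathcal X$, the definition of $\|\cdot\|_{[t]}$ gives
$$\langle X,G_0G_0^\top\rangle=r\operatorname{tr}X+\langle X,G_0G_0^\top-r\mathbf I\rangle\le r+\frac{5h}t\max_{|I|\le2t}\big\|(G_0)_{I*}(G_0)_{I*}^\top-r\mathbf I\big\| .$$
For fixed $I$, the last norm is at most $2\sqrt r(\sqrt{2t}+u)+(\sqrt{2t}+u)^2$ with probability at least $1-2e^{-u^2/2}$. A union bound and integration show that the maximum has expectation $O(\sqrt{rt\log d}+t\log d)$. This gives the claim. ∎

### B.3 Proof of Lemma 1 (examples of spread subspaces)

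A uniformly random subspace has the orthonormal basis $G(G^\top G)^{-1/2}$, where $G$ is standard Gaussian with at most $r$ columns.

For part 1, a vector $x$ supported on $I$ satisfies $\|\Pi x\|_2\le\|G_{I*}\|\,\|x\|_2/\sigma_{\min}(G)$. With the stated probability, $\sigma_{\min}(G)\ge\sqrt n/2$ and
$$\max_{|I|=2k}\|G_{I*}\|\le\sqrt{2k}+\sqrt r+\sqrt{4k\log(en/2k)}+c_0\sqrt n/4 .$$
The right side is at most $c_0\sqrt n/2$ when $\epsilon_0$ is small and $n/r$ is large. For such $n$, we have $k\ge\epsilon_0n/2$, which gives the bound on $h$.

For part 2, $\|V\|_{\mathcal X}\le\|G\|_{\mathcal X}/\sigma_{\min}(G)$. By Lemma 3 and concentration, the numerator is at most $c\sqrt{m_t}+c_0\sqrt d/4$ and the denominator is at least $\sqrt d/2$, with the stated probability.

For part 3, unit $t$-sparse vectors $u,v$ satisfy $|u^\top VV^\top v|\le t\mu r/d$. Hence $\langle X,VV^\top\rangle\le5\mu rh/d$ for all $X\in\mathcal X$. ∎

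### B.4 Proof of Lemma 4 (moments of a Gaussian bilinear form)

Let $\lambda_\pm=\xi^\top\xi'\pm\sqrt{(\xi^\top\xi)(\xi'^\top\xi')}$, so that $|\lambda_\pm|\le\lambda$. For real $\xi,\xi'$, the only possibly nonzero eigenvalues of $\xi\xi'^\top+\xi'\xi^\top$ are $\lambda_\pm$. Hence, for small $u$,
$$\mathbb E\exp\big(u\,\xi^\top GG^\top\xi'\big)=\big((1-u\lambda_+)(1-u\lambda_-)\big)^{-m/2}.$$
The coefficients of $u^q$ on both sides are polynomials in $\xi,\xi'$, so they also agree for complex vectors. The coefficient on the right is bounded in absolute value by that of $(1-u\lambda)^{-m}$. Therefore
$$\big|\mathbb E(\xi^\top GG^\top\xi')^q\big|\le m(m+1)\cdots(m+q-1)\,\lambda^q\le(2m\lambda)^q .\qquad∎$$
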